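\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\title{An algorithm for two-step deflation of matrix polynomials\\ with optimal backward error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several polynomial eigensolvers remove zero and infinite eigenvalues before calling the QZ algorithm. Drma\v{c} and \v{S}ain Glibi\'{c} bounded the backward error of the first two steps of this reduction for quartic polynomials. This paper determines the smallest backward error that is possible. We divide the change in each column of each coefficient by the norm of that column, and take the spectral norm of the result. For every degree and every $k$, the least error that allows two steps to remove $k$ zero eigenvalues is the supremum, over all parameter scalings, of the $k$th smallest singular value of a column-normalized block Toeplitz matrix. No scaling or genericity assumption is needed. We give an algorithm that attains this error up to one unit roundoff. It runs in polynomial time, but it uses multiple precision. The rank decisions alone can be made in working precision, optimally up to roundoff and a factor $\sqrt2$. For three steps and $n\times n$ integer coefficients, the least error is NP-hard to approximate within a factor $2^{\poly(n)}$.
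\end{abstract}

\section{Introduction and preliminaries}
We study the removal of zero and infinite eigenvalues from the \emph{polynomial eigenvalue problem}
\begin{equation}\label{eq:P}
P(\lambda)x=(A_0+\lambda A_1+\cdots+\lambda^dA_d)x=0,\qquad A_i\in\C^{n\times n},\quad d\ge1 .
\end{equation}
Such eigenvalues come from constraints, boundary conditions and rigid body modes. If they are not recognized, they reappear in the output as spurious tiny or huge numbers. The solvers \texttt{quadeig} \cite{HMT}, \texttt{kvadeig} \cite{DS2} and \texttt{kvarteig} \cite{DS4} therefore begin with steps of the staircase reduction \cite{VD}.

We treat the eigenvalue zero; infinity is treated by reversing $P$. As in \cite{DS4}, we write $E=A_0$ and $D=A_1$. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\sigma_{[k]}$ is the $k$th \emph{smallest} singular value, $X^+$ is the pseudoinverse, and $\uu<1$ is the unit roundoff. A complex number is called rational if its real and imaginary parts are. Overflow and underflow are ignored.

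\subsection{Two steps of deflation}\label{ss:two}
Let $s_1=\dim\ker E$, and let $Q=(Q_1\ Q_2)$ be unitary, with the $s_1$ columns of $Q_2$ spanning $\ker E^*$. Put $\Lambda_s(\lambda)=I_{n-s}\oplus\lambda I_s$. Then $\Lambda_{s_1}^{-1}Q^*P$ is a polynomial with constant coefficient
\[
\Psi=\begin{pmatrix}Q_1^*E\\ Q_2^*D\end{pmatrix}.
\]
The second step repeats this with $s_2=\dim\ker\Psi$ and a unitary $V$ whose last $s_2$ columns span $\ker\Psi^*$. The result is a polynomial $P_2$ with
\begin{equation}\label{eq:two}
P(\lambda)=Q\,\Lambda_{s_1}(\lambda)\,V\,\Lambda_{s_2}(\lambda)\,P_2(\lambda).
\end{equation}
This form of the reduction goes back to \cite{VDV}. In \cite{DS4}, the matrices $Q$ and $V$ are applied to blocks of a linearization. For regular $P$, the number $s_i$ counts the Jordan blocks of size at least $i$ at zero.

The kernel of $\Psi$ consists of the vectors $x_0\in\ker E$ for which $Dx_0$ lies in the range of $E$. Hence, if $X$ is a basis of $\ker E$, the number of zeros removed is
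\begin{equation}\label{eq:m}
m(E,D):=s_1+s_2=\dim\ker\begin{pmatrix}E&0\\ D&E\end{pmatrix}=2s_1-\rank(Q_2^*DX).
\end{equation}
An $s_1\times s_1$ matrix with a zero block of size $q\times p$ has rank at most $2s_1-p-q$. Therefore, for subspaces $\cX,\cY\subseteq\C^n$,
\begin{equation}\label{eq:pair}
E\cX=0,\quad \cY^*E=0,\quad \cY^*D\cX=0\qquad\Longrightarrow\qquad m(E,D)\ge\dim\cX+\dim\cY .
\end{equation}

\subsection{Backward stability and scaling}
The staircase reduction of a suitable linearization is backward stable relative to the norm of the whole array of coefficients \cite{VDD,DLPV}. This does not protect a small coefficient or a small column.

Theorem~1 of \cite{DS4} gives a finer estimate for the two steps above, with $d=4$. After a small forward correction, the computed pencil is exact for a polynomial in which $A_0$, $A_1$ and $A_2$ are changed column by column. The second step changes column $j$ of both $E$ and $D$ by at most a multiple of $\uu(\|E(:,j)\|+\|D(:,j)\|)$. This is small relative to each of the two columns when their norms are comparable.

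Other coefficient-wise results concern the roots of scalar polynomials, under a hypothesis on the QZ algorithm \cite{TVB}, or individual eigenpairs \cite{Perez}. They do not address the rank decisions.

We measure each column against its own norm. Let
\[
W_i=\diag(w_{i1},\dots,w_{in}),\qquad w_{ij}=\|A_i(:,j)\| .
\]
A \emph{perturbation} is a matrix $F=(F_0\ F_1)\in\C^{n\times2n}$. It replaces $E$ and $D$ by
\[
E_F=E+F_0W_0,\qquad D_F=D+F_1W_1,
\]
and its \emph{size} is $\|F\|$. Every column then changes by at most $\|F\|$ times its norm, and zero columns stay zero. Conversely, if every column changes by at most $\tau$ times its norm, the change is given by a perturbation of size at most $\sqrt{2n}\,\tau$. The \emph{optimal backward error} for removing $k$ zeros in two steps is
\begin{equation}\label{eq:delta}
\delta_k=\min\{\|F\|:\ m(E_F,D_F)\ge k\},\qquad 1\le k\le2n .
\end{equation}

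\subsection{A difficulty with the rank decisions}\label{ss:difficulty}
A backward error bound justifies the eigenvalues that were removed. It says nothing about those that were missed. The staircase reduction fixes $Q_2$ before it looks at $D$, and it is known that it can overlook a nearby Jordan structure \cite{EM}; see \cite{BW} for a recent diagnostic in the case of index two. Neither good scaling nor exact arithmetic prevents this.

\begin{example}\label{ex}
For $0<\theta<1$, let $P(\lambda)=E+\lambda D+\lambda^4I$ with
\[
E=\begin{pmatrix}0&0&0\\0&\theta&0\\1&1&1\end{pmatrix},\qquad
D=\begin{pmatrix}\theta&0&0\\1&0&0\\1&1&1\end{pmatrix}.
\]
All columns of $E$ and $D$ have norms between $1$ and $2$. The matrix $E$ has rank two and $Q_2=e_1$. Up to a unitary left factor,
\[
\Psi=\begin{pmatrix}\theta&0&0\\0&\theta&0\\1&1&1\end{pmatrix},\qquad\text{and}\qquad
\sigma_{[2]}(E)\ge\sigma_{[1]}(\Psi)\ge\theta/2 .
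\]
To find a second zero, the staircase reduction must therefore truncate $E$ or $\Psi$ by at least $\theta/2$.

Now set the $(1,2)$ entry of $E$ to $\theta^2$. Then \eqref{eq:pair} applies with $\cX$ spanned by $(1,0,-1)^T$ and $\cY$ spanned by $(1,-\theta,0)^T$. Hence $\delta_2\le\theta^2$. For $\theta=10^{-8}$, a double zero lies within distance $10^{-16}$, and it is missed unless truncations of size $5\cdot10^{-9}$ are accepted.
\end{example}

\section{A new approach to the rank decisions}
We make the two rank decisions together.

\subsection{Two Hermitian forms}
For $\tau\ge0$ and $(x_0,x_1)\in\C^n\times\C^n$, define
\begin{align*}
q_1^\tau(x_0,x_1)&=\tau^2\|W_0x_0\|^2-\|Ex_0\|^2,\\
q_2^\tau(x_0,x_1)&=\tau^2\bigl(\|W_0x_1\|^2+\|W_1x_0\|^2\bigr)-\|Dx_0+Ex_1\|^2 .
\end{align*}
Call a subspace of $\C^{2n}$ \emph{$\tau$-admissible} if both forms are nonnegative on it. The equations $E_Fx_0=0$ and $D_Fx_0+E_Fx_1=0$ read
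\begin{equation}\label{eq:chain}
F\begin{pmatrix}W_0x_0\\0\end{pmatrix}=-Ex_0,\qquad
F\begin{pmatrix}W_0x_1\\W_1x_0\end{pmatrix}=-(Dx_0+Ex_1).
\end{equation}
If $\|F\|\le\tau$, their solutions form a $\tau$-admissible subspace, of dimension $m(E_F,D_F)$.

For $\gamma>0$, put
\begin{equation}\label{eq:M}
\Omega(\gamma)=(W_0^2+\gamma^2W_1^2)^{1/2}\oplus W_0,\qquad
M(\gamma)=\begin{pmatrix}E&0\\ \gamma D&E\end{pmatrix}\Omega(\gamma)^+ .
\end{equation}
Thus $M(\gamma)$ is the block Toeplitz matrix of the scaled polynomial $P(\gamma\lambda)$, with its nonzero columns normalized to length one.

Let $\nu(q)$ denote the number of nonnegative eigenvalues of a Hermitian form $q$. This is the largest dimension of a subspace on which $q\ge0$. With $z=(x_0,\gamma x_1)$ we have
\[
q_1^\tau+\gamma^2q_2^\tau=\tau^2\|\Omega(\gamma)z\|^2-\|M(\gamma)\Omega(\gamma)z\|^2 .
\]
Each zero on the diagonal of $\Omega(\gamma)$ gives one zero eigenvalue of this form and one zero column of $M(\gamma)$. Sylvester's law of inertia, applied to the other coordinates, shows that
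\begin{equation}\label{eq:inertia}
\nu(q_1^\tau+\gamma^2q_2^\tau)=\#\{k:\ \sigma_{[k]}(M(\gamma))\le\tau\}.
\end{equation}
In the same way,
\begin{equation}\label{eq:s}
s(\tau):=\#\{k:\ \sigma_{[k]}(EW_0^+)\le\tau\}=\nu(\tau^2W_0^2-E^*E).
\end{equation}

It follows from \eqref{eq:chain} and \eqref{eq:inertia} that $\delta_k\ge\sigma_{[k]}(M(\gamma))$ for every $\gamma$. Our main result is that the supremum of these lower bounds equals $\delta_k$. There are two obstacles. The singular subspaces of $M(\gamma)$ vary with $\gamma$, whereas we need a single subspace. Also, the same $F$ has to satisfy both equations in \eqref{eq:chain}.

\subsection{Relation to distance problems}
Maximizing a singular value of a scaled block matrix is the idea of Malyshev \cite{Mal}, who found the distance from a matrix to those with a multiple zero eigenvalue. For an extension that also involves the geometric multiplicity, see \cite{AGV}.

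For matrix polynomials, related distances are estimated from above and below in \cite{PP,DB}, and \cite{DB} expresses them through block Toeplitz matrices and generalized structured singular values. The formula in \cite{KM} allows only the constant coefficient to change, and it needs nondegeneracy assumptions at the optimizer. For $k=1$, the exactness of a scaling bound with two perturbation blocks is classical \cite{Doyle}.

To our knowledge, an unconditional formula for every $k$, with both coefficients perturbed, has not been given before.

\subsubsection*{Outline of the paper}
In \S\ref{s:alg} we remove the two obstacles and state the algorithm. In \S\ref{s:back} we prove the formula for $\delta_k$, the resulting mixed error theorem, and a working precision version of the rank decisions. In \S\ref{s:three} we show that optimality for a third step cannot be reached in polynomial time unless $\mathrm P=\mathrm{NP}$.

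\section{The algorithm}\label{s:alg}
``Polynomial time'' refers to the number of bit operations as a function of the length of the rational input. We use without further comment that kernels, pseudoinverses, orthogonal projectors, Gram--Schmidt bases without normalization, and diagonalizing congruences of rational matrices are rational and computable in polynomial time.

\subsection{Finding an admissible subspace}
The existence statement in the next lemma is a variant of the description of the higher rank numerical range by half-planes \cite{LS,Woe}. We give a direct proof because we need its construction.

\begin{lemma}\label{lem:forms}
Let $G_1,G_2$ be Hermitian of order $h$, and suppose that $\nu((1-t)G_1+tG_2)\ge k$ for $0<t<1$. Then $G_1$ and $G_2$ are both nonnegative on some subspace of dimension $k$.

If $G_1$, $G_2$ and $\epsilon>0$ are rational, then one can compute in polynomial time, without knowing $k$, a rational basis of a subspace of dimension at least $k$ on which $G_1+\epsilon I$ and $G_2+\epsilon I$ are nonnegative.
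\end{lemma}

\begin{proof}
By continuity, the hypothesis holds for $0\le t\le1$. For $\theta>0$ it is inherited by the pencil
\[
G(t)=(1-t)G_1+tG_2+\theta\diag(t+1,\dots,t+h)=:G(0)+tH .
\]
Let $p(t)=\det G(t)$. The coefficient of $t^h$ and the discriminant of $p$ are polynomials in $\theta$ of degree $O(h^2)$. Letting $\theta\to\infty$ shows that neither vanishes identically. So, apart from $O(h^2)$ values of $\theta$, the matrix $H$ is nonsingular and $p$ has $h$ distinct roots $t_j$.

Let $G(t_j)v_j=0$ with $v_j\ne0$. These vectors form a basis, and
\[
v_i^*G(t)v_j=(t-t_j)\,v_i^*Hv_j,\qquad v_i^*Hv_j=0\ \text{ unless }\ t_i=\bar t_j .
\]
Normalize so that $v_j^*Hv_j=\pm1$ for a real root. For a pair of nonreal roots $t_{j'}=\bar t_j$, normalize so that $v_{j'}^*Hv_j=1$ and $\|v_{j'}\|=\|v_j\|$. In this basis, $G(t)$ is a direct sum of scalar blocks $a-t$ and $t-b$, with $a$ and $b$ real, and of blocks
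\[
\begin{pmatrix}0&t-\bar t_j\\ t-t_j&0\end{pmatrix},
\]
each of which has exactly one nonnegative eigenvalue for real $t$.

Select one basis vector from each $2\times2$ block. Also select the basis vector of each scalar block that is nonnegative on all of $[0,1]$. Suppose that this gives $k-r$ vectors with $r>0$. List the other scalar blocks as
\[
a_i-t\quad(1>a_1\ge a_2\ge\cdots),\qquad t-b_i\quad(0<b_1\le b_2\le\cdots).
\]
At every $t\in[0,1]$, at least $r$ of them are nonnegative. Taking $t=0$ and $t=1$ shows that both lists have at least $r$ members, with $a_r\ge0$ and $b_r\le1$. Moreover,
\begin{equation}\label{eq:match}
a_i\ge b_{r+1-i},\qquad i=1,\dots,r .
\end{equation}
Indeed, if $a_i<t<b_{r+1-i}$, then $t\in[0,1]$ and at most $(i-1)+(r-i)$ of these blocks are nonnegative at $t$.

For each $i\le r$, select the sum of the two basis vectors belonging to $a_i$ and $b_{r+1-i}$. On this sum, $G(t)$ takes the value $a_i-b_{r+1-i}\ge0$. The selected vectors are linearly independent and mutually $G(t)$-orthogonal. Hence $G(0)$ and $G(1)$ are nonnegative on their span, which has dimension at least $k$. Letting $\theta\to0$ and using compactness of the Grassmannian proves the first assertion.

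For the second assertion, try $O(h^2)$ rational values $0<\theta\le\epsilon/(2h+2)$ until a nonexceptional one is found. In the selection, use the largest $r\ge0$ for which \eqref{eq:match} holds. Then $G_i\ge-\epsilon I/2$ on the selected subspace.

It remains to approximate this subspace. Let $\ell$ be the input length. The polynomial $p$ is real, rational and squarefree, and has length $\poly(\ell)$. So its roots are bounded by $2^{\poly(\ell)}$ and separated by $2^{-\poly(\ell)}$ \cite{Mahler}. They can be approximated to $b$ bits in time $\poly(\ell,b)$ \cite{Pan}, and the real ones can be located relative to $0$ and $1$ by Sturm sequences. The residue of $G(t)^{-1}$ at $t_j$ is
\[
\adj G(t_j)/p'(t_j)=\pm v_jv_{j'}^*,
\]
where $j'=j$ for a real root. This determines the normalized eigenvectors, up to phases, and gives $\|v_j\|\le2^{\poly(\ell)}$. For $Z=(v_1\ \cdots\ v_h)$, the matrix $Z^*HZ$ is a signed permutation, so $\|Z^{-1}\|\le\|Z\|\|H\|$. The selected basis therefore has condition number at most $2^{\poly(\ell)}$. Approximating it to $\poly(\ell)$ bits gives a rational basis of a subspace on which $G_i\ge-\epsilon I$.
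\end{proof}

\subsection{From the subspace to the perturbation}
We use Parrott's theorem \cite{Par,DKW}: if $\|(a\ \ b)\|\le\tau$ and $\bigl\|\left(\begin{smallmatrix}a\\ c\end{smallmatrix}\right)\bigr\|\le\tau$, then
\begin{equation}\label{eq:parrott}
\left\|\begin{pmatrix}a&b\\ c&x\end{pmatrix}\right\|\le\tau
\end{equation}
for some block $x$. If $\|a\|<\tau$, one can take $x=-c(\tau^2I-a^*a)^{-1}a^*b$.

\begin{proposition}\label{prop:glue}
If $\cU$ is $\tau$-admissible, then there is a perturbation $F$ with
\[
\|F\|\le\tau,\qquad \dim\ker E_F\ge s(\tau),\qquad m(E_F,D_F)\ge\dim\cU .
\]
If $E$, $D$, $W_0$, $W_1$, $\tau$, $\tau'>\tau$ and a basis of $\cU$ are rational, then a rational $F$ with $\|F\|\le\tau'$ and the last two properties can be computed in polynomial time.
\end{proposition}

\begin{proof}
We first solve the two equations in \eqref{eq:chain} with two different matrices.

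Let $\cX=\{x_0:(x_0,x_1)\in\cU\}$. The form $\tau^2W_0^2-E^*E$ is nonnegative on $\cX$. A nonnegative subspace of a single Hermitian form $q$ extends to one of dimension $\nu(q)$: add the kernel of $q$ and a maximal positive subspace of the $q$-orthogonal complement. By \eqref{eq:s}, we obtain $\cX'\supseteq\cX$ of dimension $s(\tau)$ on which $\|Ex\|\le\tau\|W_0x\|$. Put $\cS=\{(W_0x,0):x\in\cX'\}$. The rule
\[
F'\begin{pmatrix}W_0x\\0\end{pmatrix}=-Ex,\qquad x\in\cX',
\]
defines a linear map on $\cS$ of norm at most $\tau$. Extend it by zero on $\cS^\perp$.

Similarly, $q_2^\tau\ge0$ on $\cU$ gives a matrix $F''$ with $\|F''\|\le\tau$ and
\begin{equation}\label{eq:F2}
D_{F''}x_0+E_{F''}x_1=0,\qquad (x_0,x_1)\in\cU .
\end{equation}
Let $\cY=\ker E_{F''}^*$. The vectors of $\cU$ with $x_0=0$ form a space of dimension $\dim\cU-\dim\cX$, and their components $x_1$ lie in $\ker E_{F''}$. Since $E_{F''}$ is square, \eqref{eq:F2} yields
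\begin{equation}\label{eq:Y}
\dim\cY\ge\dim\cU-\dim\cX,\qquad \cY^*E_{F''}=0,\qquad \cY^*D_{F''}\cX=0 .
\end{equation}

We now merge $F'$ and $F''$. For $y\in\cY$ and $x\in\cX'$,
\[
y^*F''\begin{pmatrix}W_0x\\0\end{pmatrix}=y^*(E_{F''}-E)x=-y^*Ex=y^*F'\begin{pmatrix}W_0x\\0\end{pmatrix}.
\]
Thus, as maps from $\cS\oplus\cS^\perp$ to $\cY\oplus\cY^\perp$, the two matrices have the same $(1,1)$ block. By \eqref{eq:parrott}, some $F$ with $\|F\|\le\tau$ has the first block column of $F'$ and the first block row of $F''$.

The first block column gives $E_F\cX'=0$, so $\dim\ker E_F\ge s(\tau)$. The first block row and \eqref{eq:Y} give $\cY^*E_F=0$ and $\cY^*D_F\cX=0$. By \eqref{eq:pair},
\[
m(E_F,D_F)\ge\dim\cX+\dim\cY\ge\dim\cU .
\]

For rational data, all subspaces above are rational, and $F'$, $F''$ are given by pseudoinverses. Represent the blocks $a,b,c$ by means of the orthogonal projectors onto $\cS$ and $\cY$, and use the explicit formula for $x$ with $\tau'$ in place of $\tau$.
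\end{proof}

Note that $\cU$ itself need not solve \eqref{eq:chain} for the final $F$. Passing to the left null space $\cY$ is what makes the two requirements compatible.

\subsection{The complete procedure}\label{ss:alg}
The input is a polynomial $P$ with rational (for instance, floating point) entries and a rational tolerance $\tau\in[0,1]$. Put $\eta=\uu/8$.

\begin{enumerate}
\item Replace each $w_{ij}$ by a rational number in $[w_{ij},(1+\eta)w_{ij}]$. These weights are used in steps 2--4; Proposition~\ref{prop:glue} and \eqref{eq:chain} hold for them with the same proofs.

\item Split the $2n$ coordinates of $(x_0,x_1)$ into groups $a$, $b$, $z$, $c$, according to whether they have a positive weight in $q_1$ only, in $q_2$ only, in both, or in neither. Since a zero weight belongs to a zero column, $q_1$ depends only on $(a,z)$ and $q_2$ only on $(b,z)$.

Choose a rational $\tau_0\in[\tau,\tau+\eta]$ such that the $(a,a)$ block $K_1$ of $q_1^{\tau_0}$ and the $(b,b)$ block $K_2$ of $q_2^{\tau_0}$ are nonsingular. At most $2n$ values are excluded. Complete the squares:
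\begin{equation}\label{eq:squares}
q_1^{\tau_0}=\hat a^*K_1\hat a+z^*G_1z,\qquad q_2^{\tau_0}=\hat b^*K_2\hat b+z^*G_2z,
\end{equation}
where $\hat a-a$ and $\hat b-b$ are linear functions of $z$.

\item Apply Lemma~\ref{lem:forms} to $G_1,G_2$ with $\epsilon=(\eta w)^2$, where $w$ is the smallest positive weight. This is skipped if the group $z$ is empty. In the coordinates $(\hat a,\hat b,z,c)$, let $\cU$ be the direct sum of maximal positive subspaces of $K_1$ and $K_2$, the subspace just found, and the whole $c$-space.

\item Compute $F$ from $\cU$ by Proposition~\ref{prop:glue}, with $\tau_0+\eta$ and $\tau_0+2\eta$ in the roles of $\tau$ and $\tau'$.

\item Carry out the two steps \eqref{eq:two} with $E_F,D_F$ in place of $E,D$, using exact ranks. Return $s_1$, $s_2$, and the polynomial $\widetilde P_2$ obtained by rounding the entries of $P_2$.
\end{enumerate}

The group $z$ has at most $n$ coordinates. Apart from square roots, the only irrational computation is therefore one Hermitian generalized eigenvalue problem of order at most $n$.

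\section{Backward error analysis}\label{s:back}
We first determine the optimum, and then show that the algorithm attains it. Regularity of $P$ is not assumed.

\begin{theorem}\label{thm:formula}
For all $E,D\in\C^{n\times n}$ and $1\le k\le2n$,
\begin{equation}\label{eq:formula}
\delta_k=\sup_{\gamma>0}\ \sigma_{[k]}\bigl(M(\gamma)\bigr).
\end{equation}
Moreover, let $\tau\ge0$ and $k(\tau)=\#\{k:\delta_k\le\tau\}$. Every perturbation of size at most $\tau$ satisfies
\begin{equation}\label{eq:dom}
\dim\ker E_F\le s(\tau),\qquad m(E_F,D_F)\le k(\tau),
\end{equation}
and one such perturbation gives equality in both.
\end{theorem}

\begin{proof}
The inequality ``$\ge$'' in \eqref{eq:formula} was noted after \eqref{eq:s}. Conversely, let $\tau$ be at least the supremum. By \eqref{eq:inertia}, every strict convex combination of $q_1^\tau$ and $q_2^\tau$ has at least $k$ nonnegative eigenvalues. Lemma~\ref{lem:forms} gives a $\tau$-admissible subspace of dimension $k$, and Proposition~\ref{prop:glue} gives $\delta_k\le\tau$.

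If $\|F\|\le\tau$, then $\tau^2W_0^2-E^*E$ is nonnegative on $\ker E_F$. This proves the first inequality in \eqref{eq:dom}, and the second follows from \eqref{eq:delta}. For equality in both, apply Proposition~\ref{prop:glue} to a $\tau$-admissible subspace of dimension $k(\tau)$.
\end{proof}

Thus the two steps do not compete: within a given tolerance, the largest possible first step is compatible with the largest possible total. The next theorem is our sharpening of \cite[Theorem~1]{DS4}.

\begin{theorem}\label{thm:main}
Let $P$ in \eqref{eq:P} have rational entries, and let $\tau\in[0,1]$ be rational. The multiple precision algorithm of \S\ref{ss:alg} runs in time polynomial in the input length and $\log(1/\uu)$. There exist unitary $Q,V$, backward errors $\Delta E,\Delta D$ and a forward error $\delta P_2$ such that
\[
P(\lambda)+\Delta E+\lambda\Delta D=Q\,\Lambda_{s_1}(\lambda)\,V\,\Lambda_{s_2}(\lambda)\,\bigl(\widetilde P_2(\lambda)+\delta P_2(\lambda)\bigr),
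\]
with the following properties.
\begin{enumerate}
\item[(a)] The pair $\Delta E,\Delta D$ is given by a perturbation of size at most $\tau+\uu$. In particular, for every $j$,
\[
\|\Delta E(:,j)\|\le(\tau+\uu)\|E(:,j)\|,\qquad \|\Delta D(:,j)\|\le(\tau+\uu)\|D(:,j)\| .
\]
\item[(b)] In every entry of every coefficient, $|\delta P_2|\le\uu\,|\widetilde P_2|$.
\item[(c)] No perturbation of size at most $\tau$ allows more than $s_1$ zeros to be removed in one step, or more than $s_1+s_2$ in two steps.
\end{enumerate}
\end{theorem}

\begin{proof}
Until the proof of (a), we use the weights of step~1. On $\cU$, equation \eqref{eq:squares} gives $q_i^{\tau_0}\ge-\eta^2w^2\|z\|^2$. Every coordinate of $z$ has weight at least $w$ in both forms, and $(\tau_0+\eta)^2\ge\tau_0^2+\eta^2$. Hence $\cU$ is $(\tau_0+\eta)$-admissible, as step~4 requires.

For (c), consider a perturbation of size at most $\tau$ with respect to the true column norms. Since the weights were only increased, it is given by some $F^\circ$ with $\|F^\circ\|\le\tau_0$ with respect to the new weights. By \eqref{eq:chain} and \eqref{eq:squares}, for $0<t<1$,
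\[
m(E_{F^\circ},D_{F^\circ})\le\nu\bigl((1-t)q_1^{\tau_0}+tq_2^{\tau_0}\bigr)
=\nu(K_1)+\nu(K_2)+n_c+\nu\bigl((1-t)G_1+tG_2\bigr),
\]
where $n_c$ is the number of coordinates in the group $c$. Lemma~\ref{lem:forms} and Proposition~\ref{prop:glue} now give
\[
m(E_{F^\circ},D_{F^\circ})\le\dim\cU\le s_1+s_2,\qquad
\dim\ker E_{F^\circ}\le s(\tau_0+\eta)\le s_1 .
\]

For (a), put $\Delta E=E_F-E$ and $\Delta D=D_F-D$. With respect to the true column norms, the size is at most $(1+\eta)(\tau+3\eta)\le\tau+\uu$.

For (b), Gram--Schmidt gives $Q=Q_0L_1^{-1/2}$, with $Q_0$ rational and $L_1=Q_0^*Q_0$ diagonal. Then $\Psi=L_1^{-1/2}\Psi_0$ with $\Psi_0$ rational. Choose a nonsingular rational $V_0$ such that $L_2=V_0^*L_1V_0$ is diagonal and the last $s_2$ columns span $\ker\Psi_0^*$. The matrix $V=L_1^{1/2}V_0L_2^{-1/2}$ is unitary, and
\[
P_2=L_2^{-1/2}\Lambda_{s_2}^{-1}V_0^*\Lambda_{s_1}^{-1}Q_0^*\,(P+\Delta E+\lambda\Delta D).
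\]
Each entry of each coefficient is a rational number times the square root of a positive rational number. It can therefore be correctly rounded in polynomial time.

Besides Lemma~\ref{lem:forms}, the algorithm uses a bounded number of successive rational matrix operations and polynomially many trial values. This proves the bound on the running time.
\end{proof}

\begin{remark}
Property (b) is a by-product of multiple precision. It holds equally for the pencil obtained by applying our $Q$ and $V$ to the linearization of \cite{DS4}, whose entries have the same form. Property (c) is not such a by-product, as Example~\ref{ex} shows. If errors are measured by the largest relative change of a column, then (a) stands and (c) holds with $\tau/\sqrt{2n}$.
\end{remark}

Formula \eqref{eq:formula} also lets us make the rank decisions without constructing $F$, and without extra precision. Put $\rho_j=w_{0j}/w_{1j}$ whenever both weights are positive, and let
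\[
\mathcal I=\{1\}\cup\bigcup_j[\uu\rho_j,\ \rho_j/\uu].
\]
Choose a set $\Gamma$ of $O(n\log(2/\uu))$ powers of two such that every point of $\mathcal I$ is within a factor $\sqrt2$ of a point of $\Gamma$.

The matrices $EW_0^+$ and $M(\gamma)$ have columns of norm at most one, and their entries can be computed with relative error $O(n\uu)$. A backward stable SVD therefore returns their singular values with an absolute error of at most $\epsilon=\poly(n)\uu$, whatever the scaling of $E$ and $D$. We take $\epsilon\ge\sqrt n\,\uu$.

\begin{proposition}\label{prop:wp}
Let $\widetilde\delta_k$ be the largest computed value of $\sigma_{[k]}(M(\gamma))$ over $\gamma\in\Gamma$. Then
\[
\widetilde\delta_k-\epsilon\le\delta_k\le\sqrt2\,\widetilde\delta_k+3\epsilon .
\]
For $\tau\ge\epsilon$, let $\widetilde s$ count the computed singular values of $EW_0^+$ that are at most $\tau$, and let $\widetilde k=\#\{k:\widetilde\delta_k\le\tau\}$. Some perturbation of size at most $\sqrt2\tau+3\epsilon$ has $\dim\ker E_F\ge\widetilde s$ and $m(E_F,D_F)\ge\widetilde k$. No perturbation of size at most $\tau-\epsilon$ exceeds either count.
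\end{proposition}

\begin{proof}
Let $f(\gamma)=\sigma_{[k]}(M(\gamma))$. If $1/2\le\gamma'^2/\gamma^2\le2$, then $q_1^\tau+\gamma^2q_2^\tau\ge0$ at a vector implies $q_1^{\sqrt2\tau}+\gamma'^2q_2^{\sqrt2\tau}\ge0$ at that vector. By \eqref{eq:inertia}, $f(\gamma')\le\sqrt2f(\gamma)$. Hence $f\le\sqrt2(\widetilde\delta_k+\epsilon)$ on $\mathcal I$.

The only columns of $M(\gamma)$ that depend on $\gamma$ are
\[
\begin{pmatrix}\cos\phi_j\;E(:,j)/w_{0j}\\ \sin\phi_j\;D(:,j)/w_{1j}\end{pmatrix},\qquad \tan\phi_j=\gamma/\rho_j .
\]
On each component of $(0,\infty)\setminus\mathcal I$, every $\phi_j$ varies by at most $\uu$. So $M(\gamma)$ is within $\sqrt n\,\uu$ of its value at an endpoint belonging to $\mathcal I$. All assertions now follow from Theorem~\ref{thm:formula}.
\end{proof}

\begin{remark}
For infinite eigenvalues, use $A_d,A_{d-1}$ in place of $E,D$. If $d\ge3$, the two perturbations act on different coefficients. A single nearby polynomial then attains the optimal counts at zero and at infinity.
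\end{remark}

\begin{remark}
The proof of \eqref{eq:formula} also works with $W_0=I$ and $W_1=0$, because $\Omega(\gamma)=I$ and \eqref{eq:inertia} remains valid. For $D=I$ and $1\le k\le n$ it gives
\[
\min\{\|F_0\|:\dim\ker(E+F_0)^2\ge k\}=\sup_{\gamma>0}\ \sigma_{[k]}\begin{pmatrix}E&0\\ \gamma I&E\end{pmatrix}.
\]
The case $k=2$ is the formula of \cite{Mal}.
\end{remark}

\section{On making a third step}\label{s:three}
Three steps remove as many zeros as the nullity of
\[
T_3(P)=\begin{pmatrix}A_0&0&0\\ A_1&A_0&0\\ A_2&A_1&A_0\end{pmatrix}.
\]
Let $\delta_k^{(3)}$ be the least $\|(F_0\ F_1\ F_2)\|$ for which the coefficients $A_i+F_iW_i$ make this nullity at least $k$.

\begin{theorem}\label{thm:hard}
Fix a polynomial $p$ with nonnegative integer coefficients, and put $K=2^{p(n)}$. Given a regular quartic $P$ with integer entries, an integer $k$ and a rational $\tau>0$, it is NP-hard to distinguish $\delta_k^{(3)}\le\tau$ from $\delta_k^{(3)}>K\tau$.
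\end{theorem}

\begin{proof}
We reduce from \textsc{Exact Cover} \cite{Karp}: given finite sets $S_1,\dots,S_r$, decide whether some of them partition their union. By listing each set twice, we may assume that every element lies in at least two sets.

\emph{Words.} For each $i$, introduce two new letters $\alpha_i,\beta_i$ and form two words. The first consists of $\alpha_i$, the elements of $S_i$, and $\beta_i$, in this order. The second is $\alpha_i\beta_i$. The total length is at least twice the number of distinct letters. Add one-letter words, each with a new letter, until there are $s$ distinct letters and the total length is $2s$.

An exact cover exists if and only if one can choose a prefix of each word, possibly empty, so that every letter occurs exactly once. Indeed, $\beta_i$ forces one of its two words to be taken completely, and $\alpha_i$ then forces the other to be omitted.

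\emph{A Riccati equation.} Index the coordinates of $\C^{2s}$ by the positions in the words. Let $J$ have one upper triangular Jordan block for each word, with the distinct eigenvalues $1,2,\dots$. Let the $s\times2s$ zero--one matrix $\Pi$ send each position to its letter. Reorder the coordinates so that $\Pi=(I\ \ \Pi')$, and define
\[
L=\begin{pmatrix}I&\Pi'\\0&I\end{pmatrix},\qquad H=LJL^{-1},\qquad
R(\xi)=(-\xi\ \ I)\,H\begin{pmatrix}I\\ \xi\end{pmatrix},\quad \xi\in\C^{s\times s}.
\]
The matrices $Z=L^{-1}\left(\begin{smallmatrix}I\\ \xi\end{smallmatrix}\right)$ are exactly the solutions of $\Pi Z=I$, and $R(\xi)=0$ means that the range of $Z$ is $J$-invariant. An exact cover gives such a $Z$ whose columns are coordinate vectors. Thus it gives a solution of $R(\xi)=0$ with $\|\xi\|\le1$.

We claim that, if there is no exact cover,
\begin{equation}\label{eq:gap}
\|R(\xi)\|\ge\bigl(2^{\poly(s)}(1+\|\xi\|)\bigr)^{-2s}\qquad\text{for all }\xi .
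\end{equation}
Let $J'=J-L^{-1}\left(\begin{smallmatrix}0&0\\ R(\xi)&0\end{smallmatrix}\right)L$. Then $J'Z=ZT$ for an $s\times s$ matrix $T$. Put $\rho=(2s\|J'-J\|)^{1/(2s)}$. If $\rho\ge1$, then \eqref{eq:gap} is immediate, so assume $\rho<1$.

At distance $t$ from the spectrum of $J$, its resolvent has norm at most $2s\max(t^{-1},t^{-2s})$. Hence each eigenvalue of $T$ is within $\rho$ of an eigenvalue of $J$. Let $\chi$ be the characteristic polynomial of $T$, and let $\chi_0$ be obtained by moving each root of $\chi$ to such an eigenvalue. Since $\chi(J')Z=0$, changing the $s$ linear factors one at a time gives
\[
\|\chi_0(J)Z\|\le2^{\poly(s)}\rho\,(1+\|\xi\|).
\]
The kernel of $\chi_0(J)$ is spanned by prefixes of total length at most $s$. They miss some letter, since otherwise they would give an exact cover. The row $\pi$ of $\Pi$ belonging to that letter vanishes on the kernel, so $\pi=g\chi_0(J)$ for a row vector $g$. The matrix $\chi_0(J)$ has integer entries of size $2^{\poly(s)}$, and by Cramer's rule we may take $\|g\|\le2^{\poly(s)}$. Now $1=\|\pi Z\|\le\|g\|\,\|\chi_0(J)Z\|$, which proves \eqref{eq:gap}.

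\emph{The polynomial.} Let $n=2s+1$, $k=3s$, $\Xi=\left(\begin{smallmatrix}0&I_s\\ I_s&0\end{smallmatrix}\right)$, and
\[
B_0=0_s\oplus I_{s+1},\qquad B_1=\Xi\oplus0,\qquad B_2=B_1B_0B_1+(\Xi H\oplus0).
\]
Let $\omega$ be a large power of two, and put $S=I_s\oplus\omega I_s\oplus\omega^2$. Let $C$ be the identity matrix with its last row replaced by ones, so that $\|C\|,\|C^{-1}\|\le n$. Define
\[
A_i=SB_iSC\quad(i=0,1,2),\qquad A_3=0,\qquad A_4=I,\qquad \tau=2n\omega^{-3}.
\]
The columns of $A_0$ have norms in $[\omega^4,2\omega^4]$. Those of $A_1$ and $A_2$ have norms at most $\poly(s)\omega^2$. A perturbation replaces $B_i$ by
\[
B_i'=B_i+S^{-1}F_iW_iC^{-1}S^{-1}.
\]

Partition $B_0'=\left(\begin{smallmatrix}*&N_{12}\\ N_{21}&N\end{smallmatrix}\right)$, with $N$ of order $s+1$. If $N$ is nonsingular, put
\[
X=\begin{pmatrix}I\\-N^{-1}N_{21}\end{pmatrix},\qquad Y^*=(I\ \ -N_{12}N^{-1}).
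\]
The Schur complement of the trailing block of $B_0'+\lambda B_1'+\lambda^2B_2'$ is then
\begin{equation}\label{eq:schur}
Y^*B_0'X+\lambda Y^*B_1'X+\lambda^2Y^*\bigl(B_2'-B_1'(0_s\oplus N^{-1})B_1'\bigr)X+O(\lambda^3).
\end{equation}
The nullity of $T_3$ is unchanged under multiplication by matrix functions that are analytic and invertible at zero. So it is at least $3s$ if and only if the three $s\times s$ coefficients in \eqref{eq:schur} vanish.

\emph{If an exact cover exists,} take $\xi$ with $R(\xi)=0$ and $\|\xi\|\le1$. Leave $B_1$ and $B_2$ unchanged, and set
\[
B_0'=\begin{pmatrix}-\xi^2&\xi\\-\xi&I\end{pmatrix}\oplus1 .
\]
The coefficients in \eqref{eq:schur} are $0$, $0$ and $R(\xi)=0$. Also $\|S(B_0'-B_0)S\|\le2\omega$. Hence $\delta_k^{(3)}\le2\omega n/\omega^4=\tau$.

\emph{If there is no exact cover,} suppose that $\delta_k^{(3)}\le K\tau$. Below, $c$ denotes bounds that are polynomial in $s$ and $K$ and independent of $\omega$. The estimates of the column norms give
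\[
\|N_{12}\|,\ \|N_{21}\|\le c,\qquad \|N-I\|,\ \|B_1'-B_1\|,\ \|B_2'-B_2\|\le c/\omega .
\]
For $\omega\ge2c$, the matrix $N$ is nonsingular, and $\|X\|,\|Y\|\le c$ after enlarging $c$. Let $\xi$ and $\zeta$ be the middle $s\times s$ blocks of $X$ and $Y^*$. The vanishing of the last two coefficients in \eqref{eq:schur} gives
\[
\|\xi+\zeta\|\le c/\omega,\qquad \left\|(\zeta\ \ I)\,H\begin{pmatrix}I\\ \xi\end{pmatrix}\right\|\le c/\omega .
\]
Thus $\|\xi\|\le c$ and $\|R(\xi)\|\le c/\omega$. This contradicts \eqref{eq:gap} when $\log_2\omega$ is a sufficiently large fixed polynomial in $s$ and $\log_2K$. With this choice, the reduction takes polynomial time.
\end{proof}

\section{Concluding remarks}
Formula \eqref{eq:formula} gives the exact backward error needed to remove a prescribed number of zeros in two steps. Compared with \cite[Theorem~1]{DS4}, Theorem~\ref{thm:main} holds for every degree, separates the errors in $E$ and $D$ without any scaling assumption, and guarantees that no larger two-step structure lies within the tolerance. By Theorem~\ref{thm:hard}, no polynomial time method can give this last guarantee for three steps, even with an exponentially larger backward error, unless $\mathrm P=\mathrm{NP}$. The hard instances have entries and tolerances whose length grows polynomially with $n$.

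The price of optimality is a costlier algorithm than the one analyzed in \cite{DS4}. We have proved that working precision suffices for the rank decisions, but not that it suffices for constructing the perturbation. That question remains open. We make no claim about practical running times or about the subsequent QZ iterations.

\end{document}
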